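\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}

\begin{document}
\title{Posterior adaptation to tails, jumps and inhomogeneous smoothness in non-linear latent variable models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-linear latent variable model describes an observation as a random function of a latent variable plus normal noise. The adaptive posterior rate available for Gaussian process priors concerns univariate H\"older densities with compact support. We prove an oracle inequality in every dimension for the model with normal latent variables and a stationary squared exponential prior. Up to a logarithmic factor, the squared Hellinger rate is the minimum over $N$ of $N/n$ plus the squared error of the best approximation to the root density by polynomials on $N$ boxes. The true density must have no deep valleys, but it may have unbounded support, polynomial tails, jumps, and poles on the boundary. One prior is therefore nearly minimax over anisotropic Besov classes, including the spatially inhomogeneous ones, and nearly parametric at piecewise analytic densities. With a uniform latent variable, by contrast, the rate at the exponential density is no better than $n^{-1/4}$ up to logarithms.
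\end{abstract}

\section{Introduction}

Gaussian process latent variable models \cite{Law,TL} represent data as a smooth random image of a latent vector, observed with noise. Kundu and Dunson \cite{KD} used a univariate model of this kind, the non-linear latent variable model (NL-LVM), as a prior for densities. Its latent variable is uniform, so that the random \emph{transfer function} plays the part of a quantile function.

Pati, Bhattacharya and Dunson \cite{PBD} studied posterior rates for twice differentiable densities, and treated exponential tails at that smoothness with a series prior. Our starting point is the main theorem of Zhou, Pati, Bhattacharya and Dunson \cite{ZPBD}, which reappears in \cite{Plu}. It states the adaptive rate $n^{-\beta/(2\beta+1)}(\log n)^t$ for compactly supported $f_0$ with $\log f_0\in C^\beta[0,1]$. Those authors leave unbounded support open and mention the multivariate extension. More recently, Kwon and Chae \cite{KC} obtained nearly minimax rates for multivariate locally H\"older densities with exponential tails. They use a sieve maximum likelihood estimator over ReLU networks whose size depends on the smoothness.

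Outside latent variable models, different irregularities have been handled by different priors. Normal mixtures adapt to anisotropic H\"older smoothness under exponential tails \cite{STG}. In one dimension, gamma mixtures allow a pole and polynomial tails \cite{BR}, and transformed logistic Gaussian processes allow heavy tails \cite{TJC}. On a cube, partition priors \cite{LW} and Laplace wavelet priors \cite{Gio} address spatial inhomogeneity. Oracle inequalities for piecewise polynomials are known for estimators that select the partition explicitly \cite{BBM,Aka}. A stationary Gaussian process with analytic paths seems an unlikely competitor. Indeed, in the white noise model no Gaussian prior attains the minimax rate over Besov balls with integrability index $p<2$ \cite{AW}.

We show that such a process, used as a transfer function, handles all these features together. Theorem \ref{thm:main} is an oracle inequality for the ordinary posterior, relative to piecewise polynomials on arbitrary disjoint boxes. It gives the exponent stated in \cite{ZPBD} on their class. It extends that exponent to unbounded support, heavy tails, every dimension, and anisotropic Besov smoothness with $0<p\le\infty$. We use normal latent variables and one length scale per coordinate, as in \cite{TL}, with at least one more latent coordinate than observed ones. We also change the hyperprior. Some change to the prior of \cite{ZPBD} is unavoidable, as Theorem \ref{thm:uniform} shows. Our logarithmic exponent is not optimized.

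The main new step is a representation of rough densities by smooth, non-monotone transfer functions (Lemmas \ref{lem:moves}--\ref{lem:concat}). Letting one latent coordinate run through the components of a mixture is an idea used in \cite{KC}. A ReLU network can pass between components almost instantly. A stationary process cannot, and the mass it leaves on the way must be cancelled. The statistical part of the proof follows the method of \cite{GGV,VZ09}.

Section 2 fixes notation, Section 3 gives the condition on the true density, and Section 4 describes the model. The main theorem is stated in Section 5 and proved in Sections 6 and 7. Section 8 lists its limitations. The appendix contains the remaining proofs.

\section{Notations}

The observations $Y_1,\dots,Y_n$ are independent with density $f_0$ on $\R^d$. We write $\PP_0$ and $\E_0$ for probability and expectation under $f_0$, and $h(f,g)=\|\sqrt f-\sqrt g\|_2$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\phi_\sigma$ is the density of $N(0,\sigma^2I_d)$.

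Throughout, $L=\log n$ and $n$ is sufficiently large. Positive constants $c,C$ may change between occurrences. They never depend on $n$, on the number $N$ below, or on the particular box under discussion. A quantity is \emph{negligible} if it is $O(n^{-K})$ for every fixed $K$.

A \emph{box} is a product of $d$ compact intervals of positive length, and $|R|$ is the volume of the box $R$. Boxes are called disjoint if their interiors are, and values of densities on their boundaries are ignored. Let $\I=[-1,1]^d$, and let $T_R:\I\to R$ be the coordinatewise increasing affine bijection. Define
\[
e_N(f_0)=\inf\Big\|\sqrt{f_0}-\sum_{j=1}^NP_j1_{R_j}\Big\|_2 ,
\]
where the $R_j$ are disjoint boxes and the $P_j$ are polynomials of degree at most $\lceil L\rceil$ in each variable. We often use Markov's polynomial inequality: if $P$ has degree at most $r$ in each variable, then $\sup_\I|\partial_iP|\le r^2\sup_\I|P|$.

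Let $W:\R^k\to\R^d$ have independent coordinates, each a centered Gaussian process with covariance $e^{-|x-x'|^2}$. For a function on $\R^k$, $\|\cdot\|_L$ is the supremum norm over $[-L,L]^k$.

\section{Assumptions on the true density}

We allow the support to be any product of intervals, and describe $f_0$ in coordinates that map this product to $\R^d$. Let $\theta(u)=(\theta_1(u_1),\dots,\theta_d(u_d))$, where each $\theta_i$ is a non-constant affine function of one of $u$, $\sinh u$, $e^u$, $\tanh u$. In each case $\log|\theta_i'|$ is $2$-Lipschitz. The prior will not depend on $\theta$.

\begin{ass}\label{ass:f}
For some such $\theta$, the density $f_0$ is that of $\theta(U)$, where $U$ has density $e^{-V}$ with $V:\R^d\to\R$. There is $B\ge1$ such that, for all $u$,
\begin{enumerate}
\item[(i)] $V(u)\ge|u|/B-B$;
\item[(ii)] $|V(u')-V(u)|\le B$ whenever $|u'-u|\le(2+|V(u)|)^{-B}$;
\item[(iii)] $u$ is joined to the origin by a continuous path on which $V\le V(u)+B$.
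\end{enumerate}
\end{ass}

With $\theta_i=\sinh$, condition (i) allows polynomial tails of any positive index. Condition (ii) bounds local oscillation and does not require continuity. Condition (iii) allows any number of modes but bounds the depth of the valleys between them.

\begin{rem}\label{rem:ex}
The assumption is preserved when $f_0$ is multiplied by a measurable function bounded away from $0$ and $\infty$ and renormalized. It holds when $V$ is convex and $|\nabla V|\le C(1+|V|)$. This covers the normal and Laplace densities ($\theta_i(u)=u$), the gamma and Pareto densities ($e^u$), and the beta densities and the uniform density on a box ($\tanh$). It therefore covers every density with $\log f_0\in C^\beta[0,1]$ supported on $[0,1]$. It also holds for multivariate $t$ densities with any $\nu>0$ degrees of freedom. There, with $y_i=\sinh u_i$, $e^{-V}$ is comparable to
\[
(1+|y|^2)^{-\nu/2}\prod_i\{(1+y_i^2)/(1+|y|^2)\}^{1/2},
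\]
which is non-increasing along rays in $y$ and has a Lipschitz logarithm in $u$.
\end{rem}

\section{The NL-LVM model}

The model is
\begin{equation}\label{eq:model}
Y_i=\mu(\eta_i)+\sigma Z_i,\qquad Z_i\sim N(0,I_d),\qquad \mu(x)=\tau W(A_1x_1,\dots,A_kx_k),
\end{equation}
with independent latent variables $\eta_i$ and errors $Z_i$. The positive hyperparameters $(A,\tau,\sigma)$ are independent of $W$. Integrating out the latent variable gives the density $f_{\mu,\sigma}(y)=\E_\eta\,\phi_\sigma(y-\mu(\eta))$. We write $\Pi$ for the prior and $\Pi(\cdot\mid Y^{(n)})$ for the posterior.

In \cite{ZPBD}, $d=k=\tau=1$ and $\eta_i\sim U(0,1)$. The scale $\sigma$ is inverse-gamma, and $A$ is independent of $\sigma$ with a density that lies, for large $a$, between two functions of the form $C_ia^p\exp(-D_ia\log^qa)$, with $p,q\ge0$. This specification has the following limits.

\begin{thm}\label{thm:uniform}
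Let $d=k=\tau=1$ and $\eta_i\sim U(0,1)$, and let $A$ be as just described and independent of $\sigma$. Suppose that either
\begin{enumerate}
\item[(a)] $f_0(y)=e^{-y}1_{\{y>0\}}$, and $\Pi(s\le\sigma\le2s)\ge e^{-C/s}$ for small $s$; or
\item[(b)] $f_0=1_{[0,1]}$, and $\sigma$ is inverse-gamma.
\end{enumerate}
Then, for some $C_1$, $\Pi\{h(f_{\mu,\sigma},f_0)\le n^{-1/4}L^{-C_1}\mid Y^{(n)}\}\to0$ in probability.
\end{thm}

The proof is in the appendix. Part (a) shows that an unbounded quantile function is a real obstacle, even if the prior on $\sigma$ has plenty of mass near zero. Part (b) shows that Theorem 5.1 of \cite{ZPBD}, read literally, fails for $\beta>1/2$. Its hypotheses force jumps at the ends of the support, whereas its approximation argument continues $f_0$ smoothly across them.

From now on, except in the proof of Theorem \ref{thm:uniform}, we take
\[
\eta_i\sim N(0,I_k),\qquad k\ge d+1\text{ fixed}.
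\]
Comparing the normal kernels at each value of $\eta$ gives
\begin{equation}\label{eq:L1}
\|f_{\mu,\sigma}-f_{\mu',\sigma'}\|_1\le C\,\frac{\|\mu-\mu'\|_L+|\sigma-\sigma'|}{\min(\sigma,\sigma')}+Ce^{-L^2/2}.
\end{equation}

\section{The main theorem}

Put $J=(1+|\log\tau|+|\log\sigma|)^{k+1}\prod_{j=1}^k(1+A_j)$.

\begin{ass}\label{ass:p}
The law of $(A,\tau,\sigma)$ may depend on $n$. There is $q\ge0$ such that, for every fixed $K$ and all large $n$,
\begin{align}
\Pi(J>tL^q)&\le e^{-t},\label{eq:p1}\\
\Pi\big(A_j\in[a_j,2a_j]\text{ for all }j,\ \tau\in[s,2s],\ \sigma^{-1}\in[s,2s]\big)&\ge\exp(-a_1\cdots a_kL^q),\label{eq:p2}
\end{align}
whenever $1\le t\le n$ and $a_1,\dots,a_k,s\in[1,n^K]$.
\end{ass}

An example that does not depend on $n$ gives $(A,\log\tau,\log\sigma)$ the density proportional to $e^{-J}$. Then $e^{J/2}$ is integrable, and $q=k+2$ works. For a second example take $A,\tau,\sigma$ independent, with $A$ of density proportional to $\exp\{-\prod_j(1+A_j)\}$, $\tau$ inverse-gamma and $\sigma$ gamma, the last two restricted to $[e^{-L^2},e^{L^2}]$. Then $q=2k+3$ works. Controlling the product of the inverse length scales is an idea from \cite{BPD}.

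\begin{thm}\label{thm:main}
Under Assumptions \ref{ass:f} and \ref{ass:p} there are constants $\kappa,C,n_0$ such that, for $n\ge n_0$,
\[
\E_0\,\Pi\{h(f_{\mu,\sigma},f_0)>\epsilon_n\mid Y^{(n)}\}\le\frac Cn,
\qquad
\epsilon_n^2=(\log n)^\kappa\min_{N\ge1}\Big\{e_N^2(f_0)+\frac Nn\Big\}.
\]
The constants depend on $f_0$ only through $\theta$ and $B$.
\end{thm}

To derive rates, let $\beta\in(0,\infty)^d$ have harmonic mean $\bar\beta$, and let $0<p\le\infty$. For $s$ on $\I$, let $\omega_i(s,t)_p$ be its $L_p$ modulus of smoothness of order $\lfloor\beta_i\rfloor+1$ in direction $i$. The anisotropic Besov seminorm is
\[
|s|_{\beta,p}=\sum_i\|t^{-\beta_i}\omega_i(s,t)_p\|_{L_{p'}(dt/t)},
\]
with $p'=p$ if $1<p<2$ and $p'=\infty$ otherwise.

\begin{cor}\label{cor}
Let Assumptions \ref{ass:f} and \ref{ass:p} hold. Suppose that for each large $n$ we are given at most $L^C$ disjoint boxes $R$ of total $\PP_0$-probability at least $1-1/n$. Put $s_R=|R|^{1/2}\sqrt{f_0}\circ T_R$.
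\begin{enumerate}
\item[(a)] If $|s_R|_{\beta,p}\le L^C$ for all these boxes and $\bar\beta/d>(1/p-1/2)_+$, the posterior contracts at the rate $n^{-\bar\beta/(2\bar\beta+d)}$, up to a power of $\log n$.
\item[(b)] If $\|\partial^\alpha s_R\|_\infty\le\alpha!\,L^{C(1+|\alpha|)}$ for all these boxes and all $\alpha$, it contracts at the rate $n^{-1/2}$, up to a power of $\log n$.
\end{enumerate}
\end{cor}

The exponent in (a) is the usual minimax exponent for these classes; see \cite{BBM,Aka}. Subject to Assumption \ref{ass:f}, the corollary includes the following cases.
\begin{enumerate}
\item \emph{Compact support.} Take the support as the only box. With $d=1$ and $p=\infty$ this contains the class of \cite{ZPBD}, for every $\beta>0$. With $d=p=\beta=1$ it gives $n^{-1/3}$ for densities of bounded variation that are bounded below on an interval.
\item \emph{Support $\R^d$.} If $\sqrt{f_0}$ lies in the Besov space on $\R^d$ and $\PP_0(|Y|>t)\le Ce^{-t^c}$, then (a) applies with the single box $[-L^C,L^C]^d$.
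\item \emph{Standard families.} Part (b) applies to the normal, Laplace, gamma, Pareto, beta, uniform and $t$ densities. Use the boxes of Lemma \ref{lem:cells}, cut at $0$ in the Laplace case. On each of them $s_R$ has a bounded holomorphic extension to a fixed neighborhood of $\I$. Part (b) also applies to these densities multiplied by a positive step function on a finite grid.
\item \emph{Heavy tails and poles.} If $f_0$ is proportional to one of these densities times $\exp(w\circ\theta^{-1})$, with $w$ in a H\"older ball of order $\beta$ on $\R^d$, the same boxes give $n^{-\beta/(2\beta+d)}$.
\end{enumerate}

The proof does not approximate the quantile function. As the first latent coordinate increases, the conditional law of $\mu(\eta)$ travels from a base point to each box of a partition, fills that box, and returns. The boxes are visited in order of decreasing mass. Because the normal hazard rate grows only linearly, each visit then occupies a latent interval of length at least $1/(NL^C)$, however small its mass. A single length scale therefore resolves all the visits.

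\section{Auxiliary results}

The first two lemmas replace $f_0$ by a piecewise polynomial comparable to it.

\begin{lem}\label{lem:cells}
There are at most $L^C$ disjoint boxes $Q$, called cells, with union $D$, a distinguished cell $Q_0$, numbers $m_Q>0$ and a constant $K_0$ such that the following hold.
\begin{enumerate}
\item[(a)] $\PP_0(D^c)\le n^{-2}$ and $D\subset[-n^C,n^C]^d$. All sides of cells are at least $n^{-C}$, and $m_Q\le f_0\le K_0m_Q$ on $Q$.
\item[(b)] Each cell $Q$ is joined to $Q_0$ by a chain of distinct cells $Q'$, all satisfying $m_Q|Q|\le Cm_{Q'}|Q'|$. Consecutive cells share a full face, and their corresponding sides differ by a factor of at most $2$.
\end{enumerate}
\end{lem}

\begin{proof}
Condition (i) gives $\PP_0\{V(U)>5L\}\le n^{-5/2}\int e^{-V/2}\le n^{-2}$. Let $E$ be the path component of the origin in $\{V\le5L+B\}$. By (iii), $E\supset\{V\le5L\}$. Every $u\in E$ is joined to the origin by a path \emph{inside $E$} on which $V\le V(u)+B$. Indeed, use (iii) if $V(u)\le5L$, and any path in $E$ otherwise.

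Take a grid of closed cubes of side $\Delta=L^{-B-1}$, and keep the cubes that meet $E$ or touch a cube meeting $E$. By (i) they lie in $\{|u|\le CL\}$, so there are at most $L^C$ of them. Each lies within $2\sqrt d\,\Delta$ of a point of $E$, so by (ii) $V$ oscillates by at most $2B$ on it. The cells are the images of these cubes under $\theta$, and $m_Q=\inf_Qf_0$. Since $\log|\theta_i'|$ is $2$-Lipschitz, we obtain (a) and the comparison of sides in (b). For the same reason $m_Q|Q|$ is comparable to $\Delta^de^{-V(u)}$ for any $u\in\theta^{-1}(Q)$.

Let $Q_0$ be a cell containing $\theta(0)$. Given $Q$, choose $u\in E$ in a cube equal to or touching $\theta^{-1}(Q)$, and a path as above. The cubes that meet the path, together with the cubes touching them, have been kept and are connected through faces. On them $V\le V(u)+2B$, whereas $V\ge V(u)-B$ on $\theta^{-1}(Q)$. This proves (b).
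\end{proof}

Fix $1\le N\le2n$, and put $\varepsilon^2=e_N^2(f_0)+N/n$ and $\ell=\lceil2\log_2n\rceil$. A \emph{dyadic box of shape} $\nu\in\{0,\dots,\ell\}^d$ is one of the boxes obtained by cutting the $i$th side of a cell into $2^{\nu_i}$ equal parts, for every $i$.

\begin{lem}\label{lem:g}
There are a family $\mathcal R$ of at most $NL^C$ disjoint dyadic boxes and polynomials $P_R$ of degree at most $\lceil L\rceil$ in each variable, with $m_Q/4\le P_R^2\le16K_0m_Q$ on $R\subset Q$, such that
\begin{equation}\label{eq:g}
g=\sum_Q\Big\{\frac{m_Q}81_Q+\sum_{R\in\mathcal R,\,R\subset Q}\Big(P_R^2-\frac{m_Q}8\Big)1_R\Big\}
\end{equation}
and $\bar g=g/\int g$ satisfy $c\le\int g\le C$ and
\[
f_0\le C\bar g\ \text{ on }D,\qquad h^2(f_0,\bar g)\le L^C\varepsilon^2,\qquad\|\phi_\sigma*\bar g-\bar g\|_1\le n^C\sigma .
\]
\end{lem}

\begin{proof}
Choose $\sum_jP_j1_{R_j}$ within $\varepsilon$ of $\sqrt{f_0}$ in $L_2$. Shrink each $R_j\cap Q$ to the union of the boxes of shape $(\ell,\dots,\ell)$ that it contains. This removes volume at most $2dn^{-2}|Q|$, so the total probability removed is at most $CN/n^2$. What remains of $R_j\cap Q$ is a union of at most $(2\ell)^d$ disjoint dyadic boxes $R$, and to each we attach $P_R=P_j$. Let $\mathcal R$ consist of those on which the stated bounds for $P_R^2$ hold.

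We claim that each rejected box satisfies
\begin{equation}\label{eq:bad}
\PP_0(R)\le L^C\int_R(\sqrt{f_0}-P_R)^2 .
\end{equation}
If $\sup_R|P_R|>4\sqrt{K_0m_Q}$, Markov's polynomial inequality shows that $|P_R|\ge2\sqrt{K_0m_Q}$ on a fraction $L^{-C}$ of $R$. Otherwise $|P_R|<\sqrt{m_Q}/2$ somewhere in $R$, and the same inequality gives $|P_R|\le3\sqrt{m_Q}/4$ on a fraction $L^{-C}$ of $R$. In both cases $|\sqrt{f_0}-P_R|\ge\sqrt{m_Q}/4$ on that part, which proves \eqref{eq:bad}.

The complement of $\bigcup_jR_j$ has probability at most $\varepsilon^2$. Hence the complement of $\bigcup\mathcal R$ has probability at most $L^C\varepsilon^2$, and there $0\le g\le f_0$. On $R\in\mathcal R$ we have $\sqrt g=|P_R|$. Thus $\|\sqrt g-\sqrt{f_0}\|_2^2\le L^C\varepsilon^2$, and normalizing $g$ at most doubles this norm. The bounds on $\int g$ and $f_0/\bar g$ follow from $cf_0\le g\le Cf_0$ on $D$.

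Finally, \eqref{eq:g} has at most $n^C$ terms. Each is a polynomial bounded by $Cm_Q$ on a box $R\subset Q$ with sides at least $n^{-C}$, and $m_Q|R|\le1$. By Markov's polynomial inequality, translating such a term by $y$ changes it by at most $n^C|y|$ in $L_1$. Integrating against $\phi_\sigma(y)$ gives the last assertion.
\end{proof}

Call a smooth function $F$, which may depend on $n$, \emph{tame} if
\[
\|\partial^\alpha F\|_\infty\le(L+|\alpha|)^{C(1+|\alpha|)}\qquad\text{for all }\alpha .
\]
For a family of functions, $C$ is understood to be common to the family. We call $F$ \emph{tame on the box $R$} if $F\circ T_R$ is tame with domain $\I$. It is then tame on every sub-box.

\begin{lem}\label{lem:tame}
Tameness is preserved by first derivatives, averages, integrals over bounded intervals, sums of $L^C$ terms, products of two factors, and reciprocals of functions bounded below by $L^{-C}$. If $F$ and the first derivatives of $G$ are tame, so is $F\circ G$. If $|G|\le L^C$ and $\partial_iG(x)=F_i(x,G(x))$ for all $i$, with $F_i$ tame, then $G$ is tame.
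\end{lem}

\begin{proof}
The linear operations are immediate. Consider a derivative of order $j\ge1$ of a product, of a composition, or of $G$ in the last statement. In the last case substitute $F_i(x,G)$ for $\partial_iG$ after each differentiation. By induction, the derivative is a sum of at most $(Cj)^j$ products. Each has at most $j+1$ factors, which are derivatives of the given tame functions with orders adding up to at most $2j$. The sum is therefore at most $(Cj)^j(L+2j)^{C(3j+1)}$. For reciprocals, compose with $1/x$, which is tame for $x\ge L^{-C}$.
\end{proof}

Fix a smooth non-decreasing $\chi$ with $\chi=0$ on $(-\infty,1/3]$, $\chi(t)+\chi(1-t)=1$, and $|\chi^{(j)}|\le C^{j+1}(j!)^2$. The normalized integral of the standard exponential bump on $[1/3,2/3]$ has these properties. Both $\chi$ and, by Cauchy's estimates, $\tanh$ are tame.

Let $\xi\in\R^d$ have independent coordinates of density $\frac12\operatorname{sech}^2$. Scalar functions act on vectors coordinatewise, so $\tanh\xi$ is uniform on $\I$. A \emph{move} is a map $H:[0,1]\times\R^d\to\R^d$ such that $n^{-C}H$ is tame and $H(t,\cdot)$ is constant in $t$ near $0$ and near $1$. It goes from the map $H(0,\cdot)$ to the map $H(1,\cdot)$. Its \emph{law} is the law of $H(t,\xi)$ averaged over $t\in[0,1]$.

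Reversing time does not change the law of a move. Moves with matching ends may be run in succession, each taking a share at least $L^{-C}$ of the unit interval. The result is a move, and its law is the mixture of their laws with those shares.

Define
\[
\Psi_\lambda(v)=\frac12\int_{-1}^1\tanh(v+s\lambda)\,ds,\qquad b_R=T_R\circ\Psi_{L^2}.
\]
The function $\Psi$ is tame jointly in $(\lambda,v)$, and $\Psi_0=\tanh$. Evaluating the integral gives $\tanh\{\lambda\Psi_\lambda(v)\}=\tanh\lambda\,\tanh v$. Hence $\Psi_\lambda(\xi)$ has density $\psi_\lambda1_\I$, where
\[
\psi_\lambda(y)=\prod_{i=1}^d\frac{\lambda\operatorname{sech}^2(\lambda y_i)}{2\tanh\lambda},\qquad\psi_0=2^{-d}.
\]
The functions $\psi_\lambda$, $0\le\lambda\le L^2$, are tame on all of $\R^d$. Moreover $\int_{\I^c}\psi_{L^2}=\coth^d(L^2)-1$ is negligible.

An \emph{atom on $R$} is a function $a\ge0$ that vanishes outside $R$ and for which $|R|a$ is tame on $R$.

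\begin{lem}\label{lem:moves}
For boxes contained in $D$, the following moves exist.
\begin{enumerate}
\item[(a)] \emph{Shift.} Suppose that $R''=R\cup R'$ is a box whose sides are at most three times those of $R$ and of $R'$. There is a move from $b_R$ to $b_{R'}$ whose law is at negligible $L_1$ distance from an atom on $R''$.
\item[(b)] \emph{Opening.} There is a move from $b_R$ to $T_R\circ\tanh$ whose law is an atom on $R$.
\item[(c)] \emph{Filling and staying.} Let the density $p$ be an atom on $R$ with $|R|p\ge L^{-C}$ on $R$. There is a move starting at $T_R\circ\tanh$ with law $\frac12(1_R/|R|+p)$. The constant move at its endpoint has law $p$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Take $H(t,\cdot)=(1-\chi(t))b_R+\chi(t)b_{R'}$. This equals $b_{R_t}$ for a box $R_t\subset R''$ whose sides are at least a third of those of $R''$. The law has density
\[
\int_0^12^d|R_t|^{-1}(\psi_{L^2}\circ T_{R_t}^{-1})\,1_{R_t}\,dt .
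\]
Replacing $1_{R_t}$ by $1_{R''}$ adds negligible mass and gives an atom on $R''$.

(b) Take $H(t,\cdot)=T_R\circ\Psi_{(1-\chi(t))L^2}$. Its law is an average of the atoms $2^d|R|^{-1}(\psi_\lambda\circ T_R^{-1})1_R$.

(c) By rescaling we may take $R=\I$. Put $p_t=(1-\chi(t))2^{-d}+\chi(t)p$. Let $G_t:\I\to\I$ be the Rosenblatt transform \cite{Ros} of $p_t$. Its $i$th coordinate is $2F_{t,i}(y_i\mid y_1,\dots,y_{i-1})-1$, where $F_{t,i}$ is the conditional distribution function. It is a bijection carrying $p_t$ to the uniform law, and $G_0$ is the identity.

By Lemma \ref{lem:tame}, $G$ is tame in $(t,y)$. The matrix $D_yG$ is triangular with diagonal entries at least $L^{-C}$, so its inverse is tame. The derivatives of $G_t^{-1}(u)$ in $u$ and $t$ are $(D_yG)^{-1}$ and $-(D_yG)^{-1}\partial_tG$, evaluated at $(t,G_t^{-1}(u))$. The last part of Lemma \ref{lem:tame} shows that $G_t^{-1}(u)$ is tame in $(t,u)$. Take $H(t,v)=G_t^{-1}(\tanh v)$. Then $H(t,\xi)$ has density $p_t$, and $\int_0^1\chi=1/2$.
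\end{proof}

A \emph{loop} is a move from $b_{Q_0}$ to itself. The next lemma is the central step.

\begin{lem}\label{lem:loops}
The density $\bar g$ is at negligible $L_1$ distance from a mixture of the laws of $M\le NL^C$ loops.
\end{lem}

\begin{proof}
\emph{Step 1: trees.} Let $\Gamma=(\ell+1)^d$ be the number of shapes. For each shape $\nu$, fix a list of coordinate directions in which $i$ occurs $\nu_i$ times. Given a cell $Q$ and a shape $\nu$, build a binary tree $\T$ with root $Q$ as follows. A box at depth $j$ is bisected in the $(j+1)$st listed direction if it strictly contains a member of $\mathcal R$ of shape $\nu$. The tree has depth at most $d\ell$. Its leaves partition $Q$ and include all members of $\mathcal R$ of shape $\nu$ in $Q$. We regard leaves of different trees as distinct. There are at most $L^C$ trees, with $M\le NL^C$ leaves in total.

Put
\[
g_\T=\frac{m_Q}{8\Gamma}1_Q+\sum_{R\in\mathcal R,\ R\subset Q\text{ of shape }\nu}\Big(P_R^2-\frac{m_Q}8\Big)1_R .
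\]
Then $g=\sum_\T g_\T$. The function $g_\T/m_Q$ is at least $1/(8\Gamma)$ on $Q$. It is tame on each leaf of $\T$, by repeated use of Markov's polynomial inequality.

\emph{Step 2: the mass left in transit.} Let $R$ be a leaf of a tree $\T$ with root $Q$, and put $c_R=m_Q|R|$. The \emph{route} to $R$ consists of the shifts along the chain from $Q_0$ to $Q$, the shifts from parent to child down $\T$ to $R$, and the opening of $R$. Let $a_R'$ be the sum of the atoms of the shifts between cells. Let $a_R$ be the sum of the atoms of the other moves of the route, plus $1_R/(2|R|)$. Define
\[
S'=\sum_{\text{all leaves }R}c_Ra_R',\qquad S_\T=\sum_{\text{leaves }R\text{ of }\T}c_Ra_R+\Gamma^{-1}S'1_Q .
\]
Since $S'$ vanishes outside $D$ and each cell is the root of $\Gamma$ trees,
\begin{equation}\label{eq:S}
\sum_\T S_\T=\sum_{\text{all leaves }R}c_R(a_R+a_R').
\end{equation}

We claim that $S_\T/m_Q$ is tame on each leaf $R^*$ of $\T$. In the sum over the leaves of $\T$, only atoms on $R^*$ and on its ancestors contribute on $R^*$. For each of these at most $d\ell+1$ boxes $R''$, the coefficients of the atoms on $R''$ add up to at most $2\sum_{R\subset R''}c_R=2m_Q|R''|$. Their contribution, divided by $m_Q$, is thus tame on $R''$, and hence on $R^*$.

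In $S'$, a shift between two cells contributes on $Q$ only if $Q$ is one of them. Suppose the shift belongs to the chain of a cell $\tilde Q$. The leaves of one tree with root $\tilde Q$ give it the total coefficient $m_{\tilde Q}|\tilde Q|$, which is at most $Cm_Q|Q|$ by Lemma \ref{lem:cells}(b). There are at most $L^C$ trees and shifts between cells, so $S'/m_Q$ is tame on $Q$. This proves the claim.

\emph{Step 3: cancellation.} By the claim we can choose $\delta=L^{-C}\le1/(16\Gamma)$ such that $\delta S_\T\le m_Q/(16\Gamma)$ for every tree. Put $F_\T=g_\T-\delta S_\T$. Then $F_\T/m_Q$ is tame and at least $1/(16\Gamma)$ on every leaf $R$ of $\T$. Lemma \ref{lem:moves}(c) therefore applies to $p_R=F_\T1_R/\int_RF_\T$. Note that $S_\T$ was defined without reference to $\delta$ or $p_R$.

Follow the route to $R$, fill $R$ to $p_R$, and stay. Give the stay the weight $\int_RF_\T-\delta c_R/2$, and every other move the weight $\delta c_R$. Let $w_R$ be the sum of these weights. Each weight is at least $\delta c_R/2$, and $w_R\le L^Cc_R$. We may thus run the moves in succession, with time shares proportional to the weights. Following the resulting move by its reversal gives a loop with the same law $\Lambda_R$. Up to a negligible error in $L_1$,
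\[
w_R\Lambda_R=\delta c_R(a_R+a_R')+\frac{\delta c_R}2p_R+\Big(\int_RF_\T-\frac{\delta c_R}2\Big)p_R
=\delta c_R(a_R+a_R')+F_\T1_R .
\]
Sum over the $M\le n^2$ leaves and use \eqref{eq:S}. Up to a negligible error, $\sum_Rw_R\Lambda_R=\sum_\T(\delta S_\T+F_\T)=g$. Since $\int g\ge c$, normalization completes the proof.
\end{proof}

The weights in this mixture can have very different sizes. With normal latent variables this costs nothing.

\begin{lem}\label{lem:concat}
Any mixture of the laws of $M$ loops is the law of $\mu^\circ(\eta)$ for a map $\mu^\circ:\R^k\to\R^d$ with the following property. On $[-L,L]^k$ it agrees with a map $\mu_*$, supported in $[-2L,2L]^k$, such that $n^{-C}\mu_*(x_1/M,x_2,\dots,x_k)$ is tame.
\end{lem}

\begin{proof}
Order the loops $H_i$ so that their weights satisfy $w_1\ge w_2\ge\cdots$, omitting zero weights, and put $s_i=w_1+\dots+w_i$. Let $v(z)=\frac12\log\{\Phi(z)/\Phi(-z)\}$. Since $\tanh v=2\Phi-1$, the vector $v(\eta_2,\dots,\eta_{d+1})$ has the law of $\xi$; here subscripts denote coordinates of $\eta$. Define
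\[
\mu^\circ(x)=H_i\Big(\frac{\Phi(x_1)-s_{i-1}}{w_i},\ v(x_2,\dots,x_{d+1})\Big)\qquad\text{if }s_{i-1}\le\Phi(x_1)\le s_i .
\]
This map gives the required law. It is smooth, because every loop equals $b_{Q_0}$ near both ends.

The function $\varrho=\phi/\Phi$ satisfies $\varrho(z)\le C(1+|z|)$ and $\varrho'=-z\varrho-\varrho^2$. Also $2v'(z)=\varrho(z)+\varrho(-z)$ and $v(0)=0$. By Lemma \ref{lem:tame}, $v$ is tame for $|z|\le2L$. If $|x_1|\le2L$ and $s_{i-1}\le\Phi(x_1)\le s_i$, the ordering of the weights gives
\begin{equation}\label{eq:hazard}
\phi(x_1)\le CL\{1-\Phi(x_1)\}\le CL\sum_{j\ge i}w_j\le CLMw_i .
\end{equation}
We also have the Hermite bound $|\phi^{(j)}(x_1)|\le(|x_1|+j)^j\phi(x_1)$. So the $j$th derivative of the first argument of $H_i$ is at most $CLM(2L+j)^{j-1}$ for $j\ge1$. That argument is therefore tame as a function of $Mx_1$. Put $\mu_*(x)=\mu^\circ(x)\prod_j\chi(2-|x_j|/L)$ and apply Lemma \ref{lem:tame}.
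\end{proof}

The last two lemmas are versions, on a growing domain, of estimates in \cite{VZ09,BPD}. Let $\varphi_\alpha(x)=e^{-|x|^2}2^{|\alpha|/2}x^\alpha/\sqrt{\alpha!}$, so that $\sum_\alpha\varphi_\alpha(x)\varphi_\alpha(x')=e^{-|x-x'|^2}$. By stationarity, for each $z\in\mathbb Z^k$,
\begin{equation}\label{eq:series}
W(z+x)=\sum_\alpha\zeta_{z,\alpha}\varphi_\alpha(x),\qquad x\in[-1,1]^k,
\end{equation}
where the $\zeta_{z,\alpha}$ are jointly Gaussian and each is $N(0,I_d)$. On this cube $|\varphi_\alpha|+|\nabla\varphi_\alpha|\le Ce^{-3|\alpha|}$.

\begin{lem}\label{lem:gp}
Let $k\ge1$ and $1\le M,\rho\le n^C$. Suppose that $\mu_*$ is supported in $[-2L,2L]^k$ and $\rho^{-1}\mu_*(x_1/M,x_2,\dots,x_k)$ is tame. There is $C_0$ such that the following holds with $a_1=ML^{C_0}$ and $a_j=L^{C_0}$ for $j\ge2$. For fixed $K\ge1$, if $A_j\in[a_j,2a_j]$ for all $j$ and $\rho\le\tau\le n^K$, then
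\[
\Pi(\|\mu-\mu_*\|_L\le n^{-K}\mid A,\tau,\sigma)\ge\exp(-ML^C).
\]
\end{lem}

\begin{proof}
Let $r=\lceil L\rceil$. For large $C_0$, tameness gives $\|\partial_j^r\mu_*\|_1\le\rho(a_j/L)^r$ for every $j$. Hence the Fourier transform satisfies
\[
|\hat\mu_*(\omega)|\le\rho L^{-r}\big(\max_j|\omega_j|/a_j\big)^{-r}.
\]
Obtain $\tilde\mu$ by restricting $\hat\mu_*$ to $\prod_j[-a_j,a_j]$. Then $\|\tilde\mu-\mu_*\|_\infty\le C\rho L^{-r}\prod_ja_j$, which is negligible.

Given the hyperparameters, each coordinate of $\mu$ has spectral density $\tau^2\prod_j(2\sqrt\pi A_j)^{-1}e^{-\omega_j^2/(4A_j^2)}$. This is at least $c\tau^2/\prod_ja_j$ on $\prod_j[-a_j,a_j]$. By Plancherel's theorem, the norm of $\tilde\mu$ in the reproducing kernel Hilbert space $\mathbb H$ of $\mu$ satisfies
\[
\|\tilde\mu\|_{\mathbb H}^2\le C\tau^{-2}\|\mu_*\|_2^2\prod_ja_j\le ML^C .
\]
For a centered Gaussian measure, a ball around $\tilde\mu\in\mathbb H$ has probability at least $e^{-\|\tilde\mu\|_{\mathbb H}^2/2}$ times that of the centered ball of the same radius \cite{VZ08}. It remains to bound the latter.

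The set $\prod_j[-A_jL,A_jL]$ is covered by $ML^C$ cubes $z+[-1,1]^k$. If $|\zeta_{z,\alpha}|_\infty\le n^{-3K}e^{|\alpha|}$ for these $z$ and all $\alpha$, then $\|\mu\|_L\le Cn^{-2K}\le n^{-K}/2$. \v Sid\'ak's inequality \cite{Sid} states that $\Pr(|X_i|\le t_i\ \forall i)\ge\prod_i\Pr(|X_i|\le t_i)$ for centered jointly Gaussian $X_i$. For each $z$, the product over $\alpha$ is at least $\exp(-CL^{k+1})$. Indeed, the $O(L^k)$ factors with $|\alpha|\le4KL$ are each at least $n^{-C}$, and the others have product at least $1/2$.
\end{proof}

Let $\mathcal E$ be the event that $|\zeta_{z,\alpha}|_\infty\le ne^{|\alpha|}$ for all $\alpha$ and all $|z|_\infty\le n^2$. A union bound gives $\Pi(\mathcal E^c)\le e^{-n}$. On $\mathcal E$, and on the corresponding cubes, $W$ and its first derivatives are bounded by $Cn$. Truncating \eqref{eq:series} at $|\alpha|\le m$ then causes an error of at most $Cne^{-m}$.

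\begin{lem}\label{lem:sieve}
For $1\le t\le n$, the event $\mathcal F_t=\mathcal E\cap\{J\le tL^q\}$ satisfies $\Pi(\mathcal F_t^c)\le2e^{-t}$. The densities arising on $\mathcal F_t$ can be divided into at most $\exp(tL^C)$ sets of Hellinger diameter at most $n^{-1/2}$.
\end{lem}

\begin{proof}
The first statement follows from \eqref{eq:p1}. Group the hyperparameters by the integers $a_j=\lceil A_j\rceil$ and $u=\lceil1+|\log\tau|+|\log\sigma|\rceil$. There are at most $n^C$ groups, and in each $u^{k+1}\prod_ja_j\le CtL^q$. Within a group, the restriction of $\mu$ to $[-L,L]^k$ involves at most $CL^k\prod_ja_j$ cubes, all with $|z|_\infty\le n^2$.

Put $m=\lceil4(u+L)\rceil$. Record $A,\tau,\sigma$, and the coefficients $\zeta_{z,\alpha}$ of these cubes with $|\alpha|\le m$, each to accuracy $e^{-m}$. Two parameter values with the same record satisfy $\|\mu-\mu'\|_L\le CnLe^{u-m}$ and $\sigma,\sigma'\ge e^{-u}$. By \eqref{eq:L1} their densities are within $1/n$ in $L_1$, and so within $n^{-1/2}$ in $h$. Each recorded number has at most $e^{Cm}$ possible values. The logarithm of the number of records is therefore at most $CL^km^{k+1}\prod_ja_j\le tL^C$.
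\end{proof}

\section{Proof of the main theorem}

Let $N$ attain the minimum in Theorem \ref{thm:main}. Since $e_1(f_0)\le1$, we have $N\le2n$. Let $\varepsilon$ and $\bar g$ be as in Lemma \ref{lem:g}, and note that $n\varepsilon^2\ge N\ge1$.

\emph{Prior mass.} Lemmas \ref{lem:loops} and \ref{lem:concat} give maps $\mu^\circ$ and $\mu_*$, with $M\le NL^C$, such that $\|f_{\mu^\circ,\sigma}-\phi_\sigma*\bar g\|_1$ is negligible uniformly in $\sigma$. The map $\mu_*$ satisfies the hypothesis of Lemma \ref{lem:gp} with $\rho=n^C$. Suppose that $\sigma^{-1}\in[s,2s]$ and $\|\mu-\mu_*\|_L\le s^{-2}$. By \eqref{eq:L1} and Lemma \ref{lem:g}, $\|f_{\mu,\sigma}-\bar g\|_1$ is at most $n^C/s$ plus a negligible term. Take $s\ge\rho$ to be a sufficiently large fixed power of $n$. Then \eqref{eq:p2} and Lemma \ref{lem:gp} give
\begin{equation}\label{eq:mass}
\Pi(\mathcal N)\ge\exp(-NL^C),\qquad\mathcal N=\{f:\|f-\bar g\|_1\le n^{-3}\}.
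\end{equation}

\emph{The marginal likelihood.} Kullback--Leibler divergences from a heavy-tailed $f_0$ may be infinite, so we argue directly. For $f\in\mathcal N$ let $E_f=\{y\in D:f(y)<(1-1/n)\bar g(y)\}$. Then
\[
\PP_0(E_f)\le C\int_{E_f}\bar g\le Cn\|f-\bar g\|_1\le Cn^{-2}.
\]
By Fubini's theorem and Markov's inequality, the following holds with probability at least $1-C/n$. All observations lie in $D$, and the $f\in\mathcal N$ for which no observation lies in $E_f$ carry at least half the prior mass of $\mathcal N$. For these $f$ we have $\prod_if(Y_i)\ge\frac14\prod_i\bar g(Y_i)$.

Next, since $f_0\le C\bar g$ on $D$,
\[
\int_D\frac{f_0^2}{\bar g}=2\PP_0(D)-1+\int_D\frac{(f_0-\bar g)^2}{\bar g}\le1+Ch^2(f_0,\bar g)\le1+L^C\varepsilon^2 .
\]
Hence $\prod_i(1_Df_0/\bar g)(Y_i)\le n\exp(n\varepsilon^2L^C)$ with probability at least $1-1/n$. Combining these bounds with \eqref{eq:mass}, we find $C_1\ge2$ such that, with probability at least $1-C/n$,
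\begin{equation}\label{eq:evidence}
\int\prod_{i=1}^n\frac f{f_0}(Y_i)\,d\Pi(f)\ge e^{-t/2},\qquad t=n\varepsilon^2L^{C_1}.
\end{equation}

\emph{Tests.} Let $C_2$ be the exponent in Lemma \ref{lem:sieve}, and put $\kappa=C_1+C_2+1$. Then $n\epsilon_n^2=tL^{C_2+1}$. If $t>n$, then $\epsilon_n>\sqrt2$ and there is nothing to prove. Assume $t\le n$.

For any density $f_1$ there is a test of $f_0$ against $\{f:h(f,f_1)<h(f_0,f_1)/2\}$ with both error probabilities at most $\exp\{-cnh^2(f_0,f_1)\}$, where $c$ is universal \cite[Appendix D]{GV}. In each set from Lemma \ref{lem:sieve} that contains some $f_1$ with $h(f_1,f_0)>\epsilon_n$, choose one such $f_1$. The whole set lies in the corresponding alternative. Reject $f_0$ if any of these tests does. By \eqref{eq:evidence} and Fubini's theorem,
\[
\E_0\,\Pi\{h(f,f_0)>\epsilon_n\mid Y^{(n)}\}\le\frac Cn+e^{tL^{C_2}-cn\epsilon_n^2}+e^{t/2}\big(2e^{-t}+e^{-cn\epsilon_n^2}\big).
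\]
Since $t\ge L^2$, the right side is $O(1/n)$. The constants depend on $f_0$ only through Lemma \ref{lem:cells}, and hence only through $\theta$ and $B$. \qed

\section{Discussion}

A stationary prior on the transfer function can induce a spatially adaptive prior on densities. Our construction uses $d$ latent coordinates to fill a box and one more to choose it. Inequality \eqref{eq:hazard} lets boxes of very different masses share one length scale. There is no conflict with \cite{AW}, because the induced prior on densities is not Gaussian.

The result has several limitations. The exponent $\kappa$ produced by the proof is large, and we claim no improvement in logarithmic factors. Assumption \ref{ass:f} excludes interior zeros and supports that are not products of intervals; the proof needs enough density along each route to absorb the mass left in transit. We do not know whether $k=d$ suffices. Finally, Assumption \ref{ass:p} is met by coupled or truncated hyperpriors, and we have not treated independent, untruncated gamma-type priors on $\tau$ and $\sigma$.

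\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:uniform}}

Put $\gamma=n^{-1/2}$.

\emph{The marginal likelihood.} Let $\sigma\in[\gamma,2\gamma]$ and $I_y=[y-2L\gamma,y+2L\gamma]$. If $\mu_*$ is smooth and strictly monotone on $[0,1]$ and its range contains $I_y$, a change of variables gives
\[
f_{\mu_*,\sigma}(y)\ge\{1-2\Phi(-L)\}\big/\max\{|\mu_*'(x)|:\mu_*(x)\in I_y\}.
\]
In case (b) take $\mu_*(x)=(1+4L\gamma)x-2L\gamma$. Then $f_{\mu_*,\sigma}\ge1-CL\gamma$ on $[0,1]$.

In case (a) take $\mu_*(x)=-\log(x+\gamma)+3Le^{-x/\gamma}-2L\gamma$. Its range contains $I_y$ for $0\le y\le2L$. If $\mu_*(x)\in I_y$, then $(x+\gamma)^{-1}\le e^{y+4L\gamma}$. Also
\[
|\mu_*'(x)|=(x+\gamma)^{-1}\{1+3L(1+x/\gamma)e^{-x/\gamma}\}.
\]
Thus $f_{\mu_*,\sigma}/f_0\ge c/L$ on $[0,2L]$. If $y\le L/2-3\log L$, then $x\ge L^2\gamma$, and the ratio is at least $1-CL\gamma$. With probability tending to one, no observation exceeds $2L$ and at most $2L^3\sqrt n$ exceed $L/2-3\log L$.

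In both cases these bounds persist for $\mu$ within $n^{-5}$ of $\mu_*$ on $[0,1]$, since the density then changes by at most $n^{-4}$. Lemma \ref{lem:gp} applies to $\mu_*(x)\chi(1+x/\gamma)\chi(2-x)$ with $M=\sqrt n$ and $\rho=\tau=1$. Together with the conditions on $A$ and $\sigma$, it shows that the integral in \eqref{eq:evidence} is at least $\exp(-\sqrt nL^C)$ with probability tending to one. Events of prior probability at most $\exp(-\sqrt nL^{C+1})$ therefore have vanishing posterior probability. We may thus restrict attention to $\mathcal E\cap\{A\le\sqrt nL^{C'}\}$ for some $C'$, and in case (b) also to $\sigma\ge\gamma L^{-C'}$.

\emph{The jump at zero.} Let $f=f_{\mu,\sigma}$ with $\sigma\ge1/n$. Splitting the integral defining $f'$ according to whether $|y-\mu(x)|\le L\sigma$ gives
\[
|f'|\le Lf/\sigma+L\phi(L)/\sigma^2\le(L/\sigma)(1+f).
\]
On the interval $|y|\le\min(\sigma,1)/(10L)$, the function $1+f$ therefore varies by a factor of at most $e^{1/5}$. So either $f\ge1/5$ throughout this interval or $f\le1/2$ throughout. Since $f_0$ jumps from $0$ to $1$ at the origin,
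\begin{equation}\label{eq:jump}
h^2(f,f_0)\ge c\min(\sigma,1)/L .
\end{equation}
This proves (b).

\emph{The tail.} In case (a), suppose $h(f,f_0)\le\epsilon=n^{-1/4}L^{-C_1}$ with $C_1\ge1$. Then $\sigma\le\gamma$ by \eqref{eq:jump}. Put $y_0=-\log(9\epsilon^2)$, so that $y_0\sim L/2$. The square roots of the probabilities of any event under $f$ and $f_0$ differ by at most $\epsilon$. Hence
\begin{equation}\label{eq:tail}
\int_{y>y_0}f\ge4\epsilon^2,\qquad\int_{|y|>y_0-3}f\le C\epsilon^2 .
\end{equation}
The first bound forces $m=\max_{[0,1]}|\mu|\ge y_0-1$.

Take an interval in $[0,1]$ of length $1/(2+2A)$ containing a maximizer of $|\mu|$. On $\mathcal E$, $\mu$ is within $1/n$ of a polynomial of degree $CL$ on this interval: truncate \eqref{eq:series} and the series of $e^{-x^2}$. By Markov's polynomial inequality, $|\mu|\ge m(1-1/L)-2/n\ge y_0-2$ on a subinterval of length $cL^{-3}/(1+A)$. The second integral in \eqref{eq:tail} is then at least $c\gamma L^{-3-C'}$. This is a contradiction when $2C_1>3+C'$. \qed

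\subsection{Proof of Corollary \ref{cor}}

(a) Proposition 2 and Corollary 1 of \cite{Aka} give the following. If $\bar\beta/d>(1/p-1/2)_+$ and $N_1$ is large enough, every $s$ on $\I$ is within $C|s|_{\beta,p}N_1^{-\bar\beta/d}$ in $L_2$ of a piecewise polynomial on a partition into $N_1$ boxes, with degree at most $\lfloor\beta_i\rfloor$ in the $i$th variable. Apply this to each $s_R$, and approximate $\sqrt{f_0}$ by zero outside the given boxes. For some $N\le N_1L^C$ we obtain $e_N^2(f_0)\le1/n+L^CN_1^{-2\bar\beta/d}$. Take $N_1=\lceil n^{d/(2\bar\beta+d)}\rceil$ and apply Theorem \ref{thm:main}.

(b) Cut every side of every box into $\lceil L^{C_1}\rceil$ equal parts. On each piece, the Taylor polynomial of $s_R$ of degree $\lceil L\rceil$ has error at most $L^C(CL^{C-C_1})^L$, which is negligible for large $C_1$. Hence $e_N^2(f_0)\le2/n$ for some $N\le L^{C'}$, and Theorem \ref{thm:main} applies. \qed

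\end{document}
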